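# The Cost of Truthfulness for Socially Acceptable Competitive Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal Socially acceptable Competitive Equilibrium (SCE) holds an energy price at a cap through the smallest adjustment of the agents' quadratic utilities. Any one agent can shed its entire sacrifice by using false parameters. We ask how much larger the squared adjustment must be if no agent may recover more than a fraction $\eta$ of its sacrifice in this way. We take the worst case over markets and reports for which the cap binds. For $N$ agents of equal curvature, we find the exact optimal factor over all randomized rules. It equals $N$ for $\eta=0$ and tends to $1/\eta$ as $N\to\infty$.

Our further results concern rules that price at the cap. We find the exact large-market factor for private curvatures when $0<\eta\le1/2$. For equal curvatures and $\eta<1$, the best factor is $\Theta(\min\{N,\eta^{-2}\})$ for deterministic rules and $N$ for continuous deterministic rules. Finally, suppose that curvatures are equal and each demand is known up to an interval at most $R$ times the shortage per agent. Then the best exactly truthful factor in large markets is $(2+o(1))R/\ln R$ as $R\to\infty$.

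## I. Introduction

A competitive equilibrium allocates electricity efficiently, but in times of scarcity its price may exceed what a community accepts. Social shaping [2] prevents this by confining the agents to an admissible family of utilities. Shomalzadeh and Monshizadeh [1] instead look for the smallest adjustment of the utilities that brings the price down to a cap. They call the outcome the optimal SCE and propose a decentralized controller that has it as its equilibrium.

In that controller, each agent computes its own sacrifice from parameters that nobody else knows. At the same time, the capped price no longer discourages an inflated demand. It is therefore natural to ask how much of the optimality survives when agents act in their own interest.

Rationing at a fixed price is known to invite overbidding [3]. Sprumont [4] characterized uniform rationing as the only efficient, anonymous and strategy-proof rule for single-peaked preferences, and [5] treats rules that are not anonymous. Closest to our setting, [6] divides a resource among agents with quadratic losses and, for known regular priors, finds ceilings on consumption to be optimal. Misallocation under price ceilings is bounded in [7]. These works do not give the best worst-case approximation of the least-squares allocation, nor its dependence on the permitted gain from lying.

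In this paper, we determine this trade-off. We follow the viewpoint of approximate mechanism design without money [8], with a measure of manipulability akin to the incentive ratio [9]. The lower bounds concern the map from parameters to outcomes, so they hold whatever controller realizes that map. For equal curvatures, they show that no truthful rule improves on placing the whole shortage on one agent.

Two remedies reduce this cost. If a small gain from lying is tolerated, it is optimal to share the shortage within a randomly drawn group. If demands are approximately known, it is asymptotically optimal to forbid a band of consumption levels. This improves on uniform rationing by a logarithmic factor.

Section II sets up the problem and Section III contains the results. Section IV gives numerical examples, and Section V concludes. Lemmas and propositions are proved in the Appendix.

*Notation:* The $i$th unit vector is $e_i$, and $\mathbf 1$ is the all-ones vector. The norm is Euclidean. We write $d_{-i}$ for $d$ without its $i$th entry, and $\mathbb E$ for expectation.

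## II. Problem Statement and Formulation

### A. Market model

We use the model of [1] with $N\ge2$ agents. Agent $i$ generates $a_i$, consumes $x_i\in\mathbb R$, and has utility
$$f_i(x_i)=-\tfrac12q_ix_i^2-c_{0i}x_i .$$
Units are chosen so that the curvatures $q_i$ lie in $[1,\kappa]$. An adjustment $u_i$ replaces $c_{0i}$ by $c_{0i}+u_i$. With $Q=\operatorname{diag}(q_i)$, a triple $(x,\lambda,u)$ is an SCE if
$$\lambda\le\lambda^{\max},\qquad Qx+c_0+\mathbf 1\lambda+u=0,\qquad \mathbf 1^\top x=\mathbf 1^\top a .$$

Define the net demand at the cap, the total shortage and the total weight by
$$d_i=-\frac{c_{0i}+\lambda^{\max}}{q_i}-a_i,\qquad Z=\sum_i d_i,\qquad W=\sum_iq_i^{-2}.$$
We fix $a$ and regard $(d_i,q_i)$ as the private type of agent $i$. The cap binds exactly when $Z>0$. **Both true and reported profiles are assumed to satisfy $Z>0$.** In particular, we leave aside the exercise of market power to make the cap slack.

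An SCE is described by its net trades $y=x-a$ and its discount $\Lambda=\lambda^{\max}-\lambda\ge0$. The *shortfalls* $r=d-y$ satisfy
$$\sum_i r_i=Z,\qquad u_i=q_ir_i+\Lambda. \tag{1}$$
Up to a term depending only on its type, the true payoff $f_i(x_i)-\lambda y_i$ of agent $i$ equals
$$-\tfrac12q_ir_i^2+\Lambda y_i. \tag{2}$$
Its *sacrifice* is the payoff it forgoes by not trading freely at the price $\lambda$. This equals $u_i^2/(2q_i)$.

### B. Misreporting

The optimal SCE of [1] is the one that minimizes $\|u\|^2$.

**Proposition 1.** *The optimal SCE has $\Lambda=0$, $r_i=q_i^{-2}Z/W$ and $\|u\|^2=Z^2/W$. If agent $i$ alone overstates $d_i$ by $Zq_i^{-2}/(W-q_i^{-2})$, its true sacrifice becomes zero.*

We therefore consider other ways of selecting an SCE.

**Definition 1.** A *rule* is a Borel map that assigns to each reported profile $(d,q)$ a distribution of $(y,\Lambda)$, with $\mathbf 1^\top y=0$ and $\Lambda\ge0$. It is *cap-priced* if $\Lambda=0$ always. Its *ratio* is
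$$C=\sup_{d,q}\ \frac{\mathbb E\|u\|^2}{Z^2/W},$$
evaluated under true reports.

**Definition 2.** Let $\eta\in[0,1]$. A rule is *$\eta$-truthful* if, at every profile, no agent can raise its expected true payoff by more than $\eta\,\mathbb E u_i^2/(2q_i)$ by changing its own report. It is *truthful* if this holds with $\eta=0$.

For a cap-priced rule, the condition is
$$(1-\eta)\,\mathbb E r_i^2\le\mathbb E(d_i-y_i')^2, \tag{3}$$
where $y_i'$ is the net trade after the false report. The optimal SCE has $C=1$, but it is $\eta$-truthful only for $\eta=1$.

**Problem 1.** Given $\eta$, find the smallest ratio of an $\eta$-truthful rule.

Any controller that converges to an SCE from a fixed initial state defines a rule. An agent reports falsely by running its local equations with false parameters.

Conversely, each rule constructed below needs one exchange of messages. Agent $i$ sends $d_i$, receives a binding net trade $y_i$, and applies the constant input $u_i=q_i(d_i-y_i)$. The primal-dual dynamics of [1] then converge to the competitive equilibrium of the adjusted utilities, which is $(a+y,\lambda^{\max})$.

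## III. Main Results

Our first lower bounds average the incentive constraints over a large family of markets, in the spirit of the Hunt–Stein theorem [10]. Let $\mu$ be the measure with density $1/Z$ on $\{d:Z>0\}$, and set
$$\Omega_n=\{d:\ 1\le Z\le n,\ \max_jd_j\le n^2\}.$$
Write $\langle g\rangle_n$ for the $\mu$-average of $g$ over $\Omega_n$. The map $L_i^td=d+tZe_i$ describes a lie by agent $i$.

**Lemma 1.** *Fix $N$, $i$ and $t>0$, and let $g$ be a bounded Borel function. As $n\to\infty$, the following hold.*

*(a) The map $L_i^t$ preserves $\mu$, and $\mu(\Omega_n\triangle L_i^t\Omega_n)=o(\mu(\Omega_n))$. Hence $\langle g\circ L_i^t\rangle_n-\langle g\rangle_n\to0$.*

*(b) Suppose that the integrals $\int g\,\mathrm dZ/Z$ over compact segments parallel to $e_i$ have a common upper bound. Then $\limsup\langle g\rangle_n\le0$.*

### A. The exact trade-off

Define
$$C_N(\eta)=\frac{2N}{2+\eta(N-2)+\sqrt{\eta^2(N-2)^2+4\eta(N-1)}},\qquad \Gamma_\kappa=\frac{(\kappa^2+1)^2}{4\kappa^2}.$$
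Then $C_N(0)=N$ and $C_N(1)=1$. For fixed $\eta>0$, we have $C_N(\eta)\to1/\eta$ as $N\to\infty$.

**Theorem 1.** *Let $\eta\in[0,1]$.*

*(a) Every $\eta$-truthful rule, cap-priced or not, has ratio at least $C_N(\eta)$.*

*(b) Some cap-priced $\eta$-truthful rule has ratio at most $\Gamma_\kappa C_N(\eta)$. In particular, for $\kappa=1$ the answer to Problem 1 is exactly $C_N(\eta)$.*

*(c) For fixed $\kappa$ and $0<\eta\le1/2$, the best ratio of cap-priced $\eta$-truthful rules tends to $\Gamma_\kappa/\eta$ as $N\to\infty$.*

*Proof.* The polynomial
$$P(c)=(1-c)^2-\eta c(N-2+c)$$
is strictly decreasing on $[0,1]$, with $P(1/N)\ge0\ge P(1)$. Its root in this interval is $c_*=C_N(\eta)/N$.

For a given rule, put $m_i=\mathbb Er_i/Z$ and $s_i=\mathbb Er_i^2/Z^2$, so that $\sum_im_i=1$. Suppose that agent $i$ changes the profile to $d'=L_i^td$, and let primes denote quantities at the reported profile. Its true shortfall is $r_i'-tZ$. Since $Z'=(1+t)Z$,
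$$Z^{-2}\,\mathbb E(r_i'-tZ)^2=(1+t)^2s_i'-2t(1+t)m_i'+t^2. \tag{4}$$

(a) Restrict to $q=\mathbf 1$ and write $c=C/N$. We may assume $c<1$. By (1),
$$\|u\|^2=\|r\|^2+2\Lambda Z+N\Lambda^2 .$$
Thus $\sum_is_i\le c$ and $\mathbb E\Lambda^2\le Z^2$.

Put $T_i=\mathbb E[\Lambda y_i]/Z^2$, and note that $\sum_iT_i=0$. For $t>0$, Definition 2 together with (2) and (4) gives
$$s_i-(1+t)^2s_i'+2t(1+t)m_i'-t^2+2(1+t)^2T_i'-2T_i\le\eta\,\frac{\mathbb Eu_i^2}{Z^2}. \tag{5}$$
We sum (5) over $i$ and average over $\Omega_n$. The terms $T_i$ cancel.

The terms $T_i'$ need separate treatment because they are not uniformly bounded. The set $L_i^t\Omega_n$ is the disjoint union of
$$\Omega_n'=\{d:\ 1+t\le Z\le(1+t)n,\ \max_jd_j\le n^2\}$$
and a set $B_i$ on which $d_i>n^2$. As $\Omega_n'$ does not depend on $i$, the integrals of the $T_i$ over it sum to zero. On $B_i$, we have $y_i\ge-r_i$, so $T_i\ge-1$ by Cauchy–Schwarz. Since $B_i$ is disjoint from $\Omega_n$, Lemma 1(a) gives $\mu(B_i)=o(\mu(\Omega_n))$. Therefore $\liminf\sum_i\langle T_i'\rangle_n\ge0$.

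Apply Lemma 1(a) to $m_i$ and $s_i$, and use $\sum_i s_i\le c$. In the limit we obtain
$$2t(1-c)-t^2(N-2+c)\le\eta c. \tag{6}$$
Choosing $t=(1-c)/(N-2+c)$ yields $P(c)\le0$, that is, $c\ge c_*$.

(b) After the reports are made, draw an integer $k\in\{1,\dots,N\}$ with $\mathbb E[1/k]=c_*$. Then draw a uniformly random set of $k$ agents. Give each of them the shortfall $Z/k$, and give the others none.

This rule has $m_i=1/N$ and $s_i=c_*/N$ at every profile, and it ignores the reported curvatures. By (4), condition (3) reduces to (6) with $c=c_*$. This holds for every real $t$ because $P(c_*)=0$. By the Kantorovich inequality,
$$\frac{\mathbb E\|u\|^2}{Z^2/W}=C_N(\eta)\,\frac{\sum_iq_i^2\,\sum_iq_i^{-2}}{N^2}\le\Gamma_\kappa C_N(\eta).$$

(c) The upper bound follows from (b). For the lower bound, take cap-priced $\eta$-truthful rules along a sequence $N\to\infty$, with ratios tending to a finite limit $C$.

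For each $N$, pass to a subsequence in $n$ along which $\langle m_i\rangle_n$ and $\langle s_i\rangle_n$ converge for all $i$ and all $q\in\{1,\kappa\}^N$. Call the limits $\bar m_i(q)$ and $\bar s_i(q)$. Let $q$ be uniform on $\{1,\kappa\}^N$, and for $\alpha\in\{1,\kappa\}$ set
$$M_\alpha=\sum_i\mathbb E[\bar m_i\mid q_i=\alpha],\qquad S_\alpha=N\sum_i\mathbb E[\bar s_i\mid q_i=\alpha].$$
Then $M_1+M_\kappa=2$ and $M_\alpha^2\le S_\alpha$. The definition of the ratio and the law of large numbers give
$$\frac{S_1+\kappa^2S_\kappa}{2}\le\frac{2\kappa^2}{1+\kappa^2}\,C+o(1). \tag{7}$$
In particular, all four quantities are bounded.

An agent of curvature $\alpha$ may report curvature $\beta$ and also lie with $t=1/N$. Multiply (3) by $N/Z^2$, sum over $i$, and average using (4) and Lemma 1(a). This gives
$$(1-\eta)S_\alpha\le S_\beta-2M_\beta+1+o(1).$$
Choose $\alpha$ with the larger $S_\alpha$, and add the inequalities for the two values of $\beta$. Since $\eta\le1/2$,
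$$2-o(1)\le\min_\alpha S_\alpha-(1-2\eta)\max_\alpha S_\alpha\le2\eta\min_\alpha S_\alpha .$$
Substitution in (7) gives $C\ge\Gamma_\kappa/\eta$. ∎

**Remark 1.** The optimal SCE protects urgent agents through the weights $q_i^{-2}$. Under the conditions of Theorem 1(c), a rule that discards the reported curvatures is already asymptotically optimal in the worst case.

### B. Deterministic rules

The equilibrium in [1] depends deterministically and continuously on the parameters. Each of these two properties has a cost. We begin with a deterministic substitute for the lottery, in which the shortage itself decides who is rationed.

**Proposition 2.** *Let $\kappa=1$, $0<\eta<1$ and $N\eta^2\ge2^{14}$. Some deterministic cap-priced $\eta$-truthful rule has ratio at most $2^{14}\eta^{-2}$.*

**Theorem 2.** *Let $\kappa=1$ and $0\le\eta<1$, and consider deterministic cap-priced $\eta$-truthful rules.*

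*(a) Their best ratio lies between $\min\{N/2,\ \eta^{-2}/16\}$ and $\min\{N,\ 2^{14}\eta^{-2}\}$.*

*(b) Among those for which each $y_i$ is continuous in $d_i$, the best ratio is exactly $N$.*

*Proof.* The rule $r=Ze_1$ is continuous and has ratio $N$. It is truthful, because agent 1 cannot influence its own trade and the others receive what they ask for. Together with Proposition 2, this proves the upper bounds.

For the lower bounds, assume $C<\infty$ and fix $i$ and $d_{-i}$. Let $A$ be the closure of the set of net trades that agent $i$ can obtain by varying its report. With $K=(1-\eta)^{-1/2}$ and $\delta=\operatorname{dist}(d_i,A)$, condition (3) gives
$$\delta\le|r_i|\le K\delta. \tag{8}$$

(a) Let $\delta^-$ and $\delta^+$ be the distances from $d_i$ to $A\cap(-\infty,d_i]$ and $A\cap[d_i,\infty)$. One of them may be infinite. Define
$$G(d_i)=\tfrac12\min\{\delta^-,K\delta^+\}^2 .$$
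This function is locally Lipschitz, and $0\le G\le K^2r_i^2/2$. We claim that, almost everywhere,
$$r_i\le G'+(K^2-1)|r_i|. \tag{9}$$
Apart from at most one point in each gap of $A$, there are three cases.

- If $d_i\in A$, then $r_i=G'=0$.
- If $\delta^-<K\delta^+$, then $G'=\delta^-\ge\delta$, so $r_i\le K\delta\le G'+(K-1)\delta$.
- If $\delta^->K\delta^+$, then (8) forces $y_i>d_i$. Hence $r_i\le-\delta$, while $G'=-K^2\delta$.

Each case implies (9).

Divide (9) by $Z^2$ and integrate by parts along a segment. The boundary terms $G/Z^2$ are uniformly bounded, so Lemma 1(b) applies to
$$g_i=\frac{r_i}{Z}-K^2\frac{r_i^2}{Z^2}-(K^2-1)\frac{|r_i|}{Z}.$$
On the other hand, $\|r\|^2\le CZ^2/N$ gives, at every profile,
$$\sum_ig_i\ge1-K^2C/N-(K^2-1)\sqrt C .$$
The right-hand side is therefore nonpositive, which means
$$1-\eta\le C/N+\eta\sqrt C .$$
Since $C\ge1$, we get $1\le C/N+2\eta\sqrt C$. One of the two terms is at least $1/2$, which proves the lower bound.

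(b) By continuity, $A$ is an interval. As $Z\to0$ along the line, $r_i\to0$, so $A$ contains the endpoint $-\sum_{j\ne i}d_j$ of the line. By (8), there is a threshold $Z_0\in[0,\infty]$ such that $r_i=0$ for $Z\le Z_0$, and $r_i\ge Z-Z_0$ for $Z>Z_0$.

Thus $g_i=\mathbf 1_{\{r_i\ne0\}}-r_i/Z$ vanishes up to $Z_0$ and is at most $Z_0/Z$ beyond it. Its integral against $\mathrm dZ/Z$ over any segment is at most $1$. By Lemma 1(b), the average over $\Omega_n$ of the number of agents with $r_i\ne0$ is at most $1+o(1)$. In some market a single agent therefore bears all of $Z$, and $C\ge N$. ∎

**Remark 2.** The proofs are unchanged if $\Omega_n$ is rescaled. The lower bounds of Theorems 1 and 2 thus hold even when $d$ is confined to an arbitrarily small ball around $0$. They do, however, use markets whose shortage is small compared with the range of possible demands. We turn next to shortages that grow with the population.

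### C. Approximately known demands

Let $\kappa=1$, and fix $D,z>0$. Suppose that types and reports are confined to known intervals $d_i\in[b_i,b_i+D]$. Suppose also that the ratio is measured only on markets with $Z\ge Nz$. Put $R=D/z$. Let $C(N,R)$ be the best ratio of truthful cap-priced rules, for the worst choice of $b$.

We call $p_i=d_i-b_i\in[0,D]$ the position of agent $i$. A *menu* is a nonempty closed set $A$ of permitted values of $y_i-b_i$. An agent at position $p$ takes the nearest point of $A$, or the lower one in a tie. Denote its shortfall by $\sigma_A(p)$.

Uniform rationing of the positions uses a ceiling $A=(-\infty,v]$, and its ratio can be as large as $R$. To see this, take $\sum_ib_i=0$ and place a fraction $1/R$ of the agents at $D$ and the rest at $0$. Menus with a gap, familiar from delegation theory [11], do better.

**Lemma 2.** *Let $\ln R\ge66$ and $\gamma=2R/(\ln R-3\ln\ln R)$. For every distribution $F$ on $[0,D]$ and every $\zeta\ge z$, there are a menu $A$ and $\pi\in[0,1]$ such that*
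$$\pi\int\sigma_A\,\mathrm dF=\zeta,\qquad \pi\int\sigma_A^2\,\mathrm dF\le\gamma\zeta^2 .$$
*The menu is a half-line or the complement of an interval. On $[0,D]$, we have $|\sigma_A|\le D+\zeta$, and $\sigma_A$ has total variation at most $2D$.*

**Theorem 3.** *In this setting, for $\ln R\ge66$,*
$$\frac{2R}{\ln R}\Big(1-\sqrt{\tfrac{2}{\ln R}}\Big)\le\liminf_{N\to\infty}C(N,R)\le\limsup_{N\to\infty}C(N,R)\le\frac{2R}{\ln R-3\ln\ln R}.$$
*The upper bound is achieved by rules that are truthful for every realization of their randomness.*

The proof borrows random sampling from [12], and the use of exponentially distributed types from [13].

*Proof. Upper bound.* Let $N$ be large and $n=\lceil N^{2/3}\rceil$. Consider the following rule.

1. Sample $n$ agents uniformly with replacement, and give them their reported demands. Let $\hat F$ be the empirical distribution of the sampled positions.
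2. Set $\zeta=\max\{z,\ \frac1N\sum_ib_i+\int p\,\mathrm d\hat F\}$. Take $A$ and $\pi$ from Lemma 2, applied to $\hat F$ and $\zeta$.
3. Call the first $n$ unsampled agents *balancers*, and the other unsampled agents *ordinary*. Each ordinary agent is independently restricted to $A$ with probability $\pi$, and otherwise receives its reported demand.
4. Give the balancers a common value of $y_i-b_i$, chosen so that $\sum_iy_i=0$.

Sampled agents receive what they ask for. Ordinary agents receive their best point in a menu that they cannot influence. The reports of balancers are unused. Hence every realization is truthful.

Fix a market with $\zeta_0=Z/N\ge z$, and let $F$ be the empirical distribution of all positions. Let $\Delta$ be the supremum distance between the distribution functions of $\hat F$ and $F$. The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that $\Pr(\Delta>v)\le2e^{-2nv^2}$. It gives $\mathbb E\Delta^2\le1/n$.

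In what follows, implied constants depend only on $R$. We have $|\zeta-\zeta_0|\le D\Delta$ and $D\le R\zeta_0$. The bounds on $\sigma_A$ in Lemma 2 then give
$$\pi\int\sigma_A\,\mathrm dF=\zeta_0(1+O(\Delta)),\qquad \pi\int\sigma_A^2\,\mathrm dF\le\zeta_0^2(\gamma+O(\Delta)).$$
So the ordinary agents contribute at most $N\zeta_0^2(\gamma+O(n^{-1/2}))$ to $\mathbb E\|r\|^2$.

Given the sample, their total shortfall has mean $Z+O(\zeta_0(N\Delta+n))$ and variance $O(N\zeta_0^2)$. The total shortfall $B$ of the balancers therefore satisfies
$$\mathbb EB^2=O\big(\zeta_0^2(N^2/n+n^2+N)\big).$$
Their individual shortfalls differ by at most $D$. They thus contribute at most $\mathbb EB^2/n+nD^2=O(\zeta_0^2N^{2/3})$. Since the optimum is $N\zeta_0^2$, the ratio is at most $\gamma+O(N^{-1/3})$.

*Lower bound.* Put $\beta=D/\ln R$. Let the positions be independent copies of $\min\{D,X\}$, where $X$ is exponential with mean $\beta$. Then $\Pr(p_i=D)=1/R$. Fix $z'>z$, and choose the $b_i$ so that $\mathbb Ed_i=z'$. The events
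$$H=\{Z\ge Nz\},\qquad H_i=\Big\{b_i+\sum_{j\ne i}d_j\ge Nz\Big\}\subseteq H$$
have probability tending to one. Moreover, $H_i$ does not depend on $p_i$.

Take a truthful cap-priced rule with finite ratio $C$, and fix $d_{-i}$ in $H_i$. Let $m(p)$ and $\ell(p)$ be the first and second moments of $r_i$ when $p_i=p$. By (3), $\ell(p)-p^2$ is a minimum of affine functions of $p$, one for each report. It is therefore concave, with bounded supergradient $2m(p)-2p$. Hence
$$\ell(p)=\ell(0)+2\int_0^pm(v)\,\mathrm dv .$$
Averaging over $p_i$ and using $\ell(0)\ge0$,
$$\mathbb E[r_i^2\mid d_{-i}]\ge2\int_0^Dm(v)e^{-v/\beta}\,\mathrm dv=2\beta\,\mathbb E[r_i\mathbf 1_{\{p_i<D\}}\mid d_{-i}].$$

Set $Y=\mathbb E[\|r\|^2\mathbf 1_H]/N$. Integrate the last inequality over $H_i$ and average over $i$. On the right, replace the event $H_i\cap\{p_i<D\}$ by $H$, and bound the error by Cauchy–Schwarz. As $\sum_ir_i=Z$, this gives
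$$Y\ge2\beta\Big(z'-o(1)-\sqrt{Y(1/R+o(1))}\Big).$$
We also have $Y\le C\,\mathbb E(Z/N)^2=C(z'^2+o(1))$.

Let $N\to\infty$ and then $z'\downarrow z$. The number $C_\infty=\liminf_NC(N,R)$ then satisfies
$$C_\infty\ge\frac{2R}{\ln R}\Big(1-\sqrt{C_\infty/R}\Big).$$
If $C_\infty\le2R/\ln R$, substituting this on the right proves the claim. Otherwise the claim is immediate. ∎

**Remark 3.** The rules of Theorems 2 and 3 do not use the curvatures, and neither does (3). They keep their incentive properties for private curvatures in $[1,\kappa]$, and their ratios grow by at most $\kappa^2$. The lower bounds remain valid by restriction to $q=\mathbf 1$.

## IV. Case study

Consider the four agents of [1], with $\lambda^{\max}=4$ and
$$q=(1,1.5,10,20),\qquad c_0=-(50,60,40,20),\qquad a=(48,30,1.5,0.5).$$
Here $d\approx(-2,7.33,2.1,0.3)$ and $Z\approx7.73$. The optimal SCE has $\|u\|^2\approx41.0$. Agent 1 consumes 40.69 kWh instead of its preferred 46 kWh, a sacrifice of about €14.09.

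If agent 1 uses $c_{01}\approx-66.92$ in its local equations, the equilibrium moves to $x\approx(46,29.81,3.43,0.76)$ at the same price. Its sacrifice disappears. Measured against the true utilities, $\|u\|^2$ rises to about 130.9.

Next, take $N=1000$ agents of equal curvature, and allow lying to recover at most 10% of a sacrifice. By Theorem 2(b), every continuous deterministic cap-priced rule meeting this requirement has ratio at least 1000. The lottery of Theorem 1 draws about 102 agents and has ratio $C_{1000}(0.1)\approx9.82$, which no rule can improve.

## V. Conclusions

We have quantified how strongly the optimal SCE depends on honest agents when the cap binds. For equal curvatures, the trade-off between adjustment and manipulability is exactly $C_N(\eta)$. Among cap-priced rules, determinism and continuity each worsen it. Approximate knowledge of the demands permits exact truthfulness in large markets, at a factor asymptotic to $2R/\ln R$.

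The constants in Theorem 2(a) and the threshold on $R$ in Theorem 3 have not been optimized. As in [1], we have imposed neither consumption limits nor voluntary participation. Adding these, and allowing coordinated lies, are natural next steps.

## Appendix: Proofs of Lemmas and Propositions

*Proof of Proposition 1.* The first statement is contained in [1]. Directly, (1) gives $\sum_iu_i/q_i\ge Z$, so $\|u\|^2\ge Z^2/W$ by Cauchy–Schwarz. Equality holds exactly when $\Lambda=0$ and $u_i=Z/(q_iW)$.

After an overstatement $\delta$, the true shortfall of agent $i$ is $q_i^{-2}(Z+\delta)/W-\delta$. This vanishes for the stated value of $\delta$. ∎

*Proof of Lemma 1.* In the coordinates $(d_{-i},\ln Z)$, the measure $\mu$ is Lebesgue measure. The map $L_i^t$ translates the last coordinate by $\ln(1+t)$.

Each line parallel to $e_i$ meets $\Omega_n$ in a segment. The values of $d_{-i}$ for which this segment is nonempty form a simplex of volume at most $V_n=(Nn^2)^{N-1}/(N-1)!$. Moreover,
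$$\mu(\Omega_n)=\int_1^n\frac{(Nn^2-Z)^{N-1}}{(N-1)!}\,\frac{\mathrm dZ}{Z}\sim V_n\ln n .$$
The symmetric difference in (a) has measure at most $2V_n\ln(1+t)$. In (b), $\int_{\Omega_n}g\,\mathrm d\mu$ is at most a constant times $V_n$. Dividing by $\mu(\Omega_n)$ proves both statements. ∎

*Proof of Proposition 2.* We stagger the agents' phases, in a way reminiscent of derandomization by hat guessing [15]. Set $h=384/(N\eta)$, so that $h\le3\eta/128$. Let $\varphi_i(Z)$ be the fractional part of $h^{-1}\ln Z-i/N$. For $t\in[0,\eta/4]$, define
$$\psi_t(\varphi)=\begin{cases}(1+t)\varphi,&0\le\varphi\le\frac14,\\ \varphi-\frac12,&\frac14<\varphi<\frac12,\\ 0,&\frac12\le\varphi<1,\end{cases}\qquad r_i=Z\big(1-e^{-h\psi_t(\varphi_i(Z))}\big).$$

*Balance.* As a periodic function, $\psi_t$ has mean $t/32$, total variation at most $2$, and absolute value at most $5/16$. The phases are equally spaced, so
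$$\Big|\sum_i\psi_t(\varphi_i)-\frac{Nt}{32}\Big|\le2 .$$
We use $v-v^2\le1-e^{-v}\le v$ for $|v|\le1$. At $t=0$ this gives $\sum_ir_i/Z\le2h\le1$. At $t=\eta/4$ it gives
$$\sum_i\frac{r_i}Z\ge3-2h-\frac{14400}{N\eta^2}\ge1 .$$
By continuity there is a smallest $t=t(Z)$ with $\sum_ir_i=Z$. This choice defines the rule.

*Ratio.* Since $\psi_t\ge-1/4$, we have $|r_i|\le Zh|\psi_t(\varphi_i)|e^{h/4}$. The ratio is therefore at most
$$N^2h^2(5/16)^2e^{h/2}=14400\,e^{h/2}\eta^{-2}\le2^{14}\eta^{-2}.$$

*Incentives.* Only an agent with $\varphi_i(Z)\in(0,\frac12)$ has a nonzero shortfall. For such an agent, put $\delta=\min\{\varphi_i,\frac12-\varphi_i\}$, so that
$$|r_i|\le(1+\eta/4)Zh\delta e^{h/4}.$$
If it changes the reported shortage to $Z'$, its true shortfall becomes $Z-v$, where $v=Z'-r_i'>0$. Modulo 1,
$$\varphi_i(v)=\varphi_i(Z')-\psi_{t(Z')}(\varphi_i(Z')),$$
and this never lies in $(0,\frac12)$. Hence $|\ln v-\ln Z|\ge h\delta$, and
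$$|Z-v|\ge Z(1-e^{-h\delta})\ge Zh\delta e^{-h/4}.$$
It follows that
$$\frac{|r_i|}{|Z-v|}\le e^{\eta/4+h/2}\le e^{\eta/2}\le(1-\eta)^{-1/2},$$
which is (3). ∎

*Proof of Lemma 2.* Put $z_1=z\ln R$. If $\zeta>z_1$, take $\pi=1$ and $A=(-\infty,v]$, with $v$ chosen so that $\int\sigma_A\,\mathrm dF=\zeta$. Then $v\ge-\zeta$, so $0\le\sigma_A\le D+\zeta$ on $[0,D]$. Consequently,
$$\int\sigma_A^2\,\mathrm dF\le(D+\zeta)\zeta\le\Big(\frac R{\ln R}+1\Big)\zeta^2\le\gamma\zeta^2 .$$

Now let $z\le\zeta\le z_1$. Put $\beta=D/(\ln R-3\ln\ln R)$ and $A_v=\mathbb R\setminus(v,v+\beta)$, and define
$$M(v)=\int\sigma_{A_v}\,\mathrm dF,\qquad G(v)=\int\sigma_{A_v}^2\,\mathrm dF .$$
The function $G$ is Lipschitz, with $G'=-2M$ almost everywhere and $G(D)=0$. By Fubini's theorem, $\int_{-\beta}^DG(v)\,\mathrm dv=\beta^3/12$.

Suppose that $M\le z_1+G/(2\beta)$ almost everywhere. Then $-G'\le2z_1+G/\beta$. Grönwall's inequality, applied backwards from $D$, gives $G(v)\le2z_1\beta e^{(D-v)/\beta}$. Integrating over $[-\beta,D]$ yields
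$$\beta\le24e\,z_1e^{D/\beta}=\frac{24e\,D}{\ln^2R}.$$
This contradicts $\beta\ge D/\ln R$, because $\ln R\ge66>24e$.

Hence $M(v)>z_1+G(v)/(2\beta)$ for some $v$. Take $A=A_v$ and $\pi=\zeta/M(v)\le1$. Then
$$\pi G(v)\le2\beta\zeta\le\frac{2\beta}{z}\,\zeta^2=\gamma\zeta^2 .$$
In this case $|\sigma_A|\le\beta/2\le D$, and the variation of $\sigma_A$ is at most $2\beta\le2D$. For the half-line, the variation is at most $D$. ∎
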